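# ADDITIVE CONTINUUM-ARMED BANDITS BEYOND THE CUBE: FAILURE OF THE UNIVARIATE RATE AND SHARP MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

An additive $\beta$-Hölder reward can be optimized over $[0,1]^d$ with the regret of a univariate problem. We ask whether this remains true when only a subset of the cube can be played, and show that it fails for every $d\ge3$ and $\beta>0$. For action sets made of $n$ independent points from a density bounded above and below, the minimax regret at the least favorable $n$ is
$$T^{\frac{\beta+1}{2\beta+1}}\exp\Bigg(\sqrt{\frac{2\beta\ln(d-1)}{(2\beta+1)^3}\,\ln T}\Bigg)$$
up to logarithmic factors. The second factor equals one for $d=2$ and exceeds every power of $\ln T$ for $d\ge3$.

The univariate rate is also shown to fail on a single compact set at all large horizons and, when $\beta>3$ and $d\ge4$, on convex polytopes.

*Key words and phrases.* Action set, additive model, bandits, minimax regret, nonbacktracking walk, random design.

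**1. Introduction.** Additivity is the classical remedy for the curse of dimensionality. An additive regression function can be estimated in $L_2$ at the univariate rate, and a design density bounded away from zero and infinity is enough for this (Stone (1985)). Cai and Pu (2022) proved a bandit counterpart. For fixed $d$, the minimax regret for additive $\beta$-Hölder rewards on $[0,1]^d$ is $\tilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$, as it is for $d=1$.

Their algorithm handles the coordinates separately, which is possible because every combination of coordinate values can be played. Often one must instead choose from a catalogue of existing items, each described by $d$ features. Cai and Pu point out that the action set can change how the regret depends on $d$. We keep $d$ fixed and ask whether it can change how the regret depends on $T$.

1.1. *Additive bandits on an action set.* Let $\mathcal F$ be the class of functions $f(x)=\sum_{j=1}^df_j(x^{(j)})$ on $[0,1]^d$ whose components lie in the Hölder class $\mathcal H(\beta,L)$. A compact set $\mathcal X\subset[0,1]^d$ is known. In round $t$ an algorithm $\mathcal A$ selects $X_t\in\mathcal X$ and observes $f(X_t)$ plus independent $N(0,1)$ noise. The regret and the minimax regret are
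$$R_T(\mathcal A;f)=\mathbb E\sum_{t=1}^T\Big[\max_{\mathcal X}f-f(X_t)\Big],\qquad \mathcal R_T(\mathcal X)=\inf_{\mathcal A}\sup_{f\in\mathcal F}R_T(\mathcal A;f).$$

1.2. *Main results and our contribution.* For $d\ge2$, put
$$\kappa_d=\sqrt{\frac{2\beta\ln(d-1)}{(2\beta+1)^3}},\qquad N_T=T^{\frac1{2\beta+1}}e^{2\kappa_d\sqrt{\ln T}},\qquad \Psi_d(T)=\sqrt{N_TT}=T^{\frac{\beta+1}{2\beta+1}}e^{\kappa_d\sqrt{\ln T}}.$$
We study random catalogues of $n$ points under Stone's condition on the density. When $d\ge3$, the minimax regret is of order $\sqrt{nT}$, as for $n$ unrelated arms, until $n$ comes within a logarithmic factor of $N_T$. For every $n$, an elimination algorithm has regret $\tilde O(\Psi_d(T))$. The least favorable catalogue size therefore gives the rate $\tilde\Theta(\Psi_d(T))$. In particular, removing actions from the cube can make the problem harder by more than any power of $\ln T$.

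The lower bound comes from an interpolation result. An additive function can vanish at all but one of $n$ random points and be much larger than $n^{-\beta}$ at the remaining one. The upper bound shows that this effect cannot be improved, even on the sets of near-optimal actions, which are not products.

1.3. *Related literature.* The univariate rate is due to Kleinberg (2004) for $\beta\le1$. Without additivity the exponent on the cube is $\frac{\beta+d}{2\beta+d}$ (Liu, Wang and Singh (2021)). Additive structure has also been used in Bayesian optimization (Kandasamy, Schneider and Póczos (2015)) and under strong convexity (Akhavan and Tsybakov (2025)).

On a general action set, piecewise polynomial approximation turns our problem into a misspecified linear bandit. There the approximation error can be amplified by the square root of the dimension (Du et al. (2020), Lattimore, Szepesvári and Weisz (2020)). The upper bound of the latter paper gives the exponent $\frac{2\beta+1}{4\beta}$ for $\beta>1/2$, and Theorem 2 lowers it to $\frac{\beta+1}{2\beta+1}+o(1)$ on random catalogues. The lower bounds in these papers use nearly orthogonal features and do not apply to additive models in fixed dimension.

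For several kernel classes the amplification is at most polylogarithmic (Maran and Szepesvári (2026)). Likewise, random points lose only a logarithm in uniform recovery of univariate Lipschitz functions (see Krieg and Ullrich (2026)). Additive classes turn out to behave differently.

Several tools are borrowed. Alternating weights that decay along a tree appear in the study of sparse matrices; see Guruswami, Manohar and Mosheiff (2022), who credit a related construction to Alon. Counting nonbacktracking walks through neighborhoods with at most one cycle follows Bordenave (2020). Removing a maximal nonexpanding family is a standard device in expander theory. The algorithm combines phased elimination, as in Lattimore, Szepesvári and Weisz (2020), with the linear estimators of Donoho (1994).

1.4. *Notation and definitions.* Write $q=d-1$ and let $\ell$ be the largest integer strictly below $\beta$. As in Cai and Pu (2022), $\mathcal H(\beta,L)$ consists of the functions with $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{\beta-\ell}$ that are also $L$-Lipschitz if $\beta\ge1$. On an interval of length $h$, such a function is within $Lh^\beta$ of a polynomial of degree at most $\ell$. The class $\mathcal F$ is convex and symmetric, and its members oscillate by at most $dL$.

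We use $\#S$ for cardinality, $|B|$ for Lebesgue measure, and $\|g\|_S^2=\sum_{z\in S}g(z)^2$. An *$r$-box* is a product of $d$ subsets of $[0,1]$, each a union of at most $r$ intervals, possibly degenerate. Define
$$\Lambda(y)=\exp\sqrt{(2/\beta)\ln q\,\ln y},\qquad\text{so that}\qquad \Lambda\big(T^{\frac1{2\beta+1}}\big)=e^{(2+1/\beta)\kappa_d\sqrt{\ln T}}.\tag{1}$$
Positive constants $c,C$ may change from line to line. They depend only on $d,\beta,L$ and the density bound $A$ below, and $T$ is assumed to exceed such a constant. A tilde on $O$ or $\Theta$ hides powers of $\ln T$.

1.5. *Organization.* Section 2 gives the lower bound, the algorithm and the upper bound for random catalogues. Section 3 treats other action sets, and Section 4 states what remains open. All proofs are in Section 5.

**2. Minimax optimal rates on random catalogues.** The action set is drawn once and revealed before play begins.

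ASSUMPTION 1. The catalogue is $\mathcal X_n=\{Z_1,\dots,Z_n\}$, where the $Z_k$ are i.i.d. on $[0,1]^d$ with a density between $1/A$ and $A$.

The probabilities in the statements below refer to this draw.

2.1. *Minimax lower bound.*

THEOREM 1. *Let $d\ge3$. There are constants $C,n_0$ such that, if $n_0\le n\le N_T/\ln^CT$, then with probability at least $1-n^{-1/3}$,*
$$\mathcal R_T(\mathcal X_n)\ge\sqrt{nT}/23.$$

Regret $O(\sqrt{nT})$ is attainable with no structure at all (Audibert and Bubeck (2009)). In this range, additivity and smoothness thus gain only a constant factor. The reason is the following proposition.

PROPOSITION 1. *Let $d\ge3$. There is a constant $C$ such that, for large $n$ and*
$$\Delta_n=(\Lambda(n)/n)^\beta\ln^{-C}n,$$
*the following holds with probability at least $1-n^{-1/3}$. For every $i\le n$ there is $g_i\in\mathcal F$ with*
$$g_i(Z_k)=\Delta_n\mathbb 1\{k=i\},\qquad k=1,\dots,n.$$
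*Its components extend to functions on $\mathbb R$ that satisfy the conditions defining $\mathcal H(\beta,L)$ and vanish outside $[-1,2]$. They are bounded by $\Delta_n\ln^Cn$, and their first derivatives by $n\Delta_n\ln^Cn$.*

2.2. *Algorithm.* The algorithm keeps a set $D_i$ of candidate actions. In each epoch it samples a small design $S_i$ that approximately determines every member of $\mathcal F$ on $D_i$. The design may include actions eliminated in the last three epochs. This costs a constant factor and lets the analysis replace $D_i$ by a superlevel set.

**Algorithm 1.** Input: a finite set $\mathcal X$ and $T,\beta,L$. Put $\epsilon_i=dL2^{-i}$ for all integers $i$, and $D_i=\mathcal X$ for $i\le1$. For $i=1,2,\dots$, until $T$ rounds are used, perform four steps.

- *Designing step.* Choose a smallest $S_i\subset D_{i-3}$ such that
$$|g(x)|\le\epsilon_i/2+\ln^2(T)\,\|g\|_{S_i}\quad\text{for all }g\in\mathcal F,\ x\in D_i.\tag{2}$$
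- *Pulling step.* Pull each $z\in S_i$ exactly $r_i=\lceil8\epsilon_i^{-2}\ln^4(T)\ln(2T^2\#\mathcal X)\rceil$ times. Let $\bar Y_z$ be its average reward.
- *Fitting step.* For each $x\in D_i$, choose $w\in\mathbb R^{S_i}$ with $\|w\|_2\le\ln^2T$ and $\sup_{g\in\mathcal F}|g(x)-\sum_zw_zg(z)|\le\epsilon_i/2$. Set $\hat f_i(x)=\sum_zw_z\bar Y_z$.
- *Eliminating step.* Set $D_{i+1}=\{x\in D_i:\hat f_i(x)\ge\max_{D_i}\hat f_i-3\epsilon_i\}$.

A design exists, since $S_i=D_i$ satisfies (2). For the weights, recall that minimum and supremum commute for a bilinear function on two finite-dimensional convex sets, the first of which is compact (Sion (1958)). Hence
$$\min_{\|w\|_2\le\ln^2T}\ \sup_{g\in\mathcal F}\Big\{g(x)-\sum_zw_zg(z)\Big\}=\sup_{g\in\mathcal F}\big\{g(x)-\ln^2(T)\|g\|_{S_i}\big\}\le\epsilon_i/2.$$
The symmetry of $\mathcal F$ supplies the absolute value.

2.3. *Minimax upper bound.* Let $b=1+d/\min(\beta,1)$.

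THEOREM 2. *Let $d\ge2$ and $n\ge1$, and let $\mathcal A$ be Algorithm 1 run on the first $\min(n,\lfloor T^b\rfloor)$ points of $\mathcal X_n$. With probability at least $1-1/T$, its regret on $\mathcal X_n$ satisfies*
$$\sup_{f\in\mathcal F}R_T(\mathcal A;f)\le\ln^C(T)\sqrt{\min(n,N_T)\,T}.$$

The main step is that every superlevel set contains a small design.

PROPOSITION 2. *Let $n\le T^b$. With probability at least $1-1/T$, the following holds simultaneously for all integers $K$ with $C\le K\le T$, all $\theta\in\mathbb R$, and all $P(x)=\sum_jP_j(x^{(j)})$ whose components are piecewise polynomials of degree at most $\ell$ with at most $K/(16(\ell+1))$ pieces. The set $\mathcal Y=\{x\in\mathcal X_n:P(x)\ge\theta\}$ has a subset $S$ with $\#S\le CK\Lambda(K)\ln^{d+2}T$ and*
$$|g(x)|\le C\ln(T)\big(K^{-\beta}+\|g\|_S\big)\quad\text{for all }g\in\mathcal F,\ x\in\mathcal Y.$$

Taking $P=0$, $\theta=0$, $T=n$ and $K=\lfloor n/(\Lambda(n)\ln^{d+3}n)\rfloor$ gives $\#S<n$. So the height $\Delta_n$ in Proposition 1 is optimal up to logarithms.

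2.4. *Discussion of the rate.* Here is an informal account of $\kappa_d$. Raise the reward of one item by univariate bumps of height about $\Delta$ and width $\Delta^{1/\beta}$. This disturbs about $D=n\Delta^{1/\beta}$ other items. Each disturbance can be cancelled in the other $q$ coordinates of the affected item, by bumps that are $q$ times lower and may therefore be $q^{1/\beta}$ times narrower. These create further disturbances.

The cascade dies out after $m=\beta\ln D/\ln q$ generations, having touched about $D^{m/2}$ items. Setting this number equal to $n$ gives $D=\Lambda(n)$. For $d=2$ the heights do not decrease, and nothing is gained.

**3. Other action sets.** The failure of the univariate rate does not require a set tuned to the horizon, a nonconvex set, or a catalogue of critical size.

THEOREM 3.

(a) *If $d\ge3$, there is a compact $\mathcal X\subset[0,1]^d$ such that $\mathcal R_T(\mathcal X)\ge\Psi_d(T)/\ln^CT$ for all large $T$.*

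(b) *If $d\ge4$ and $\beta>3$, then for every large $T$ there is a convex polytope $\mathcal X\subset[0,1]^d$ with $\mathcal R_T(\mathcal X)\ge\Psi_{d-1}(T)/\ln^CT$.*

(c) *Let $d\ge4$, $\beta>1$ and $n=\lceil T^{a/(2\beta+1)}\rceil$, where $a$ is fixed and $1<a<1+(d-3)(1-1/\beta)$. Then $\mathcal R_T(\mathcal X_n)\ge\Psi_3(T)/\ln^CT$ with probability tending to one.*

For $\beta\le1$, three is the smallest dimension in which any action set can cause such a loss.

THEOREM 4. *If $d=2$ and $\beta\le1$, then $\mathcal R_T(\mathcal X)\le T^{\frac{\beta+1}{2\beta+1}}\ln^CT$ for every compact $\mathcal X\subset[0,1]^2$.*

**4. Discussion.** Stone's condition preserves the univariate rate in regression, but not in bandits. Regression controls an average error, whereas a bandit algorithm must rule out a high reward at each individual action.

The rate $\Psi_d(T)$ is shown to be sharp for random catalogues at their least favorable size. We have not determined the regret at each larger $n$, or its supremum over all compact action sets. In particular, we do not know whether some structured set changes the exponent of $T$. The dimension is fixed throughout, the logarithmic factors are not optimized, and no claim is made about the computational cost of the designing step.

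**5. Proofs.**

5.1. *Proof of Proposition 1.* For a constant $m_0$, set
$$m=\Big\lfloor\sqrt{2\beta\ln n/\ln q}\Big\rfloor-m_0,\qquad h_t=\begin{cases}q^{(m-t)/\beta}/n,&1\le t\le m,\\ h_*:=1/(n\ln^4n),&t>m.\end{cases}$$
Then $q^m\ge c\Lambda(n)^\beta$ and $\ln(nh_1)\le C\sqrt{\ln n}$. Since $\ln n\ge(m+m_0)^2\ln q/(2\beta)$, a large enough $m_0$ gives
$$\rho:=h_1\prod_{t=1}^m(2Adnh_t)=n^{-1}(2Ad)^mq^{(m-1)(m+2)/(2\beta)}\le e^{-m}.\tag{3}$$

A *walk of length $t$ from $i$* consists of indices $i_0=i,i_1,\dots,i_t$ and coordinates $j_0=1,j_1,\dots,j_t$ such that, for $1\le\tau\le t$,
$$i_\tau\ne i_{\tau-1},\qquad j_\tau\ne j_{\tau-1},\qquad \big|Z_{i_\tau}^{(j_\tau)}-Z_{i_{\tau-1}}^{(j_\tau)}\big|<h_\tau.$$
Different walks from $i$ can collide. The next lemma shows that they do not pile up.

LEMMA 1. *With probability at least $1-n^{-1/3}$, for all $i$, $t\ge0$, $j$ and $u\in\mathbb R$, at most $M=\ln^Cn$ walks of length $t$ from $i$ satisfy $j_t\ne j$ and $|Z_{i_t}^{(j)}-u|<h_{t+1}$.*

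PROOF. *First step: small sets have few cycles.* Let $V$ be a set of $v$ indices and let $h>0$. Link two members of $V$ when their $j$th coordinates differ by less than $h$, and call the resulting components $j$-clusters. Let $\Gamma_h(V)$ be the bipartite graph joining each index to its $d$ clusters. Let $e_h(V)$ be $dv$ minus the total number of clusters. If $\Gamma_h(V)$ is connected, its cycle rank is $e_h(V)-v+1$.

If $e_h(V)\ge r$, there are $r$ links that form a forest in each coordinate. A given system of this kind occurs with probability at most $A^v(2h)^r$. The expected number of $v$-sets with $e_h(V)\ge r$ is therefore at most
$$(An)^v(2dv^2h)^r.\tag{4}$$

Apply (4) with $h=h_1$, $r=v+1$ and $v\le v_0:=\lfloor c\sqrt{\ln n}\rfloor$, where $c$ is small. Except with probability $n^{-1/2}$, every connected $\Gamma_{h_1}(V)$ with $\#V\le v_0$ has at most one cycle.

Next, join two indices if they differ by less than $h_*$ in some coordinate, and call the components *islands*. Put $v_*=\lceil\ln n\rceil$. Apply (4) with $h=h_*$, first for $(v,r)=(v_*,v_*-1)$ and then for $v\le v_*$ and $r=v+1$. Except with probability $2/n$, each island $V$ has fewer than $v_*$ members and $\Gamma_{h_*}(V)$ has at most one cycle.

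In a connected graph with at most one cycle, two vertices are joined by at most two nonbacktracking paths of a given length. This is clear for a tree. Otherwise the universal cover is a line with trees attached, the lifts of a vertex repeat periodically along it, and at most two lifts lie at a given distance from a given point.

Distinct segments of walks trace distinct nonbacktracking paths in these bipartite graphs. Applying this to the union of three segments, and then to an island, gives two facts.

(i) Two indices are joined by at most two segments of any given length not exceeding $v_0/3$.

(ii) From time $m$ on, a walk stays in one island. Two indices are joined by at most two such final segments of any given length.

*Second step: walks with a common target visit few indices.* Fix $i$, $t\le m$, $j$ and $u\in h_1\mathbb Z\cap[-2,3]$. Call a walk of length $t$ from $i$ *relevant* if $j_t\ne j$ and $|Z_{i_t}^{(j)}-u|<2h_1$.

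Start a list with the index $i$. While some relevant walk visits an unlisted index, let $\tau_1$ be the first time it does so. Let $\tau_2\le t$ be maximal such that $i_{\tau_1},\dots,i_{\tau_2}$ are distinct and unlisted. Append these indices and call them an *ear*. If the relevant walks visit more than $1+mv_*$ indices, at least $v_*$ ears are produced.

Each index $i_\tau$ of an ear has coordinate $j_\tau$ within $h_\tau$ of that of its predecessor in the walk. The last index satisfies a second constraint in a different coordinate, namely $j_{\tau_2+1}$ if $\tau_2<t$ and $j$ otherwise. That coordinate lies within $2h_1$ of $u$ or of the same coordinate of an earlier listed index.

Expose the points in the order listed. For each ear, sum over $\tau_1,\tau_2$, the two attachments, the new indices and the coordinates. Every factor $2Adnh_\tau$ in (3) is at least one, so the expected number of lists of $v_*$ ears is at most
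$$\big[m^2(mv_*+2)^2\cdot4d\rho\big]^{v_*}\le n^{-4}.$$
There are $O(mn^2)$ choices of $(i,t,j,u)$. Except with probability $1/n$, the relevant walks visit at most $1+mv_*$ indices for every choice.

*Third step: counting.* For $t\le m$, round $u$ to the grid and cut each relevant walk into a bounded number of segments of length at most $v_0/3$. Each endpoint has at most $1+mv_*$ possible values. By (i), there are at most $M_0=\ln^Cn$ relevant walks. Taking $u=Z_k^{(j)}$ for $j=1,2$ shows also that at most $2M_0$ walks of length $m$ end at any index $k$.

For $t>m$, the indices with $|Z_k^{(j)}-u|<h_*$ lie in at most two islands. There are thus at most $2v_*^2$ possible pairs $(i_m,i_t)$, and by (ii) at most $8v_*^2M_0$ walks. ∎

We now construct $g_i$. Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\phi(0)=1$. Give a walk $\omega$ of length $t$ from $i$ the weight
$$a(\omega)=\prod_{\tau=1}^t\phi\bigg(\frac{Z_{i_\tau}^{(j_\tau)}-Z_{i_{\tau-1}}^{(j_\tau)}}{h_\tau}\bigg).$$
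Let $W_t(k)$ be the total weight of those ending at $k$. Lemma 1 gives $W_t(k)\le2M$. Define the additive functions
$$H_t(x)=\sum_{\omega\text{ of length }t}\ \sum_{j\ne j_t}a(\omega)\,\phi\bigg(\frac{x^{(j)}-Z_{i_t}^{(j)}}{h_{t+1}}\bigg),\qquad H=\sum_{t\ge0}(-1)^tq^{-t-1}H_t.$$
Separating the terms with $i_t=k$ from the others gives
$$H_t(Z_k)=qW_t(k)+W_{t+1}(k).$$
As $q\ge2$, the series telescopes to $H(Z_k)=W_0(k)=\mathbb 1\{k=i\}$.

By Lemma 1, the $r$th derivative of each component of $H_t$ is bounded by $CMh_{t+1}^{-r}$ for $r\le\ell+1$. Its $\beta$-Hölder constant is therefore at most $CMh_{t+1}^{-\beta}$, and so is its Lipschitz constant when $\beta\ge1$. For the components of $H$, these constants are at most
$$CM\sum_{t\ge1}q^{-t}h_t^{-\beta}\le CMq^{-m}n^\beta\big(m+\ln^{4\beta}n\big).$$
Thus $g_i=\Delta_nH$ belongs to $\mathcal F$ if the constant in $\Delta_n$ is large. Finally, the components of $H$ vanish outside $[-h_1,1+h_1]$, are bounded by $CM$, and have derivatives bounded by $CM/h_*$. ∎

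5.2. *Proofs of Theorems 1 and 3.* We use a variant of the usual change of measure (Auer et al. (2002)).

LEMMA 2. *Let $n\ge4$ and $\Delta=\sqrt{n/(32T)}$. Suppose $f_0\in\mathcal F$ is nonpositive on $\mathcal X$ and vanishes at $z_1,\dots,z_n\in\mathcal X$. Suppose there are disjoint Borel sets $U_i\ni z_i$ and functions $g_i$ with $f_0+g_i\in\mathcal F$ and*
$$|g_i(x)-\Delta\mathbb 1\{x\in U_i\}|^2\le(\Delta/n)\,|f_0(x)|,\qquad x\in\mathcal X.\tag{5}$$
*Then $\mathcal R_T(\mathcal X)\ge T\Delta/4\ge\sqrt{nT}/23$.*

PROOF. We may assume that the regret under $f_0$, which equals $\mathbb E_0\sum_t|f_0(X_t)|$, is at most $T\Delta$. Choose $i$ such that the expected number of pulls in $U_i$ under $f_0$ is at most $T/n$. The Kullback–Leibler divergence between the laws under $f_0$ and $f_0+g_i$ is
$$\tfrac12\,\mathbb E_0\sum_tg_i(X_t)^2\le\Delta^2T/n+(\Delta/n)T\Delta=1/16.$$
By Pinsker's inequality, the expected number of pulls in $U_i$ under $f_0+g_i$ is at most $T/n+T/4\le T/2$. This reward equals $\Delta$ at $z_i$. Outside $U_i$ it is at most $-|f_0|+\sqrt{\Delta|f_0|/n}\le\Delta/(4n)$. The regret is therefore at least $T\Delta/4$. ∎

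PROOF OF THEOREM 1. By (1) and $N_T\ge T^{1/(2\beta+1)}$, we have $(\Lambda(N_T)/N_T)^\beta\ge\sqrt{N_T/T}$. Since $\Lambda(y)/y$ is eventually decreasing,
$$\Delta_n\ge\sqrt{N_T/T}\,\ln^{-C}T,\qquad n_0\le n\le N_T.\tag{6}$$
In the range of the theorem, with its constant large enough, the functions of Proposition 1 can thus be scaled down to height $\Delta$. Apply Lemma 2 with $f_0=0$ and $U_i=\{Z_i\}$. ∎

PROOF OF THEOREM 3. (a) For each large $k$, fix a catalogue of size $2^k$ satisfying Proposition 1. Map it affinely into $[1/k,1/k+\delta_k]^d$, where $\delta_k=1/(10k^2)$. The union of these sets and the origin is a compact set $\mathcal X$.

Replace each component $g_{i,j}(u)$ by $\delta_k^\beta g_{i,j}((u-1/k)/\delta_k)$. The new components lie in $\mathcal H(\beta,L)$ and vanish outside $[1/k-\delta_k,1/k+2\delta_k]$. These intervals are disjoint, so each new function equals $\delta_k^\beta\Delta_{2^k}$ at one point and vanishes on the rest of $\mathcal X$. Take $2^k$ within a factor two of $N_T/\ln^CT$, with $C$ large, and use (6) and Lemma 2 with $f_0=0$.

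(b) Fix a catalogue in dimension $q$ satisfying Proposition 1, with $n=\lfloor\Psi_q(T)^2/(T\ln^CT)\rfloor$. By (6), we can ensure $\Delta\le\Delta_n/2$. Scale the $g_i$ to height $\Delta$.

Let $\mathcal X$ be the convex hull of the points $z_k=(Z_k,\|Z_k\|_2^2/q)$. Put $f_0(y,v)=c(\|y\|_2^2-qv)$, with $c$ so small that $2f_0\in\mathcal F$. Then $f_0+g_i\in\mathcal F$ and $f_0(z_k)=0$. At a convex combination $(y,v)=\sum_kp_kz_k$,
$$f_0(y,v)=-c\sum_kp_k\|Z_k-y\|_2^2\le-cr^2,\qquad r=\min_k\|Z_k-y\|_2.$$
Let $U_i$ be the set where $Z_i$ is nearest to $y$, with ties broken by index. By the derivative bound, the left side of (5) is at most $n^2\Delta^2r^2\ln^Cn$. Since $n^3\Delta\le n^{3-\beta+o(1)}$ and $\beta>3$, condition (5) holds for large $T$.

(c) Choose $p$ so that $np^{d-3}=\Psi_3(T)^2/(T\ln^CT)$. Then $p\to0$, because $a>1$. For $r=1,2$, let $I_r$ index the points whose last $d-3$ coordinates are all at most $rp$. With probability tending to one, both sets have size of order $np^{d-3}$.

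Given $I_2$, the first three coordinates of its points are i.i.d. with density between $A^{-2}$ and $A^2$. Apply Proposition 1 to them, and scale the functions to height $\Delta=\sqrt{\#I_1/(32T)}$. By (6), we can ensure $2g_i\in\mathcal F$.

Let $f_0(x)=-cp^\beta\sum_{j>3}\chi(x^{(j)}/p)$, where $\chi$ is smooth and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. For small $c$ we have $2f_0\in\mathcal F$. Use Lemma 2 with the points of $I_1$ and singletons $U_i$. The left side of (5) vanishes on $I_2$. Elsewhere it is at most $\Delta^2\ln^CT$, while $|f_0|\ge cp^\beta$. With $K=T^{1/(2\beta+1)}$,
$$\Delta\,\#I_1=K^{1-\beta+o(1)},\qquad p^\beta=K^{-\beta(a-1)/(d-3)+o(1)}.$$
The upper bound on $a$ now gives (5). ∎

5.3. *Proof of Proposition 2.* The only probabilistic input is the following lemma.

LEMMA 3. *Let $n\le T^b$. With probability at least $1-1/T$, for all $n'\le n$, all $r\ge1$ and every $r$-box $B$, the number of points among $Z_1,\dots,Z_{n'}$ in $B$ is at most $C_0(n'|B|+r\ln T)$. It is positive if $n'|B|\ge C_0r\ln T$.*

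PROOF. Let $\mu$ be the law of $Z_1$ and $\hat\mu$ the empirical law of the first $n'$ points. For a class of sets with shatter function $\mathbb S$, put $\tau=(\ln\mathbb S(2n')+\ln(4/\delta))/n'$. Each of the inequalities $\mu-\hat\mu\le2\sqrt{\mu\tau}$ and $\hat\mu-\mu\le2\sqrt{\hat\mu\tau}$ holds uniformly over the class with probability at least $1-\delta$ (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). For $r$-boxes, $\mathbb S(2n')\le(2n'+1)^{2dr}$. Take $\delta=2^{-r}/(2nT)$, sum over $n'$ and integers $r$, and use $|B|/A\le\mu(B)\le A|B|$. ∎

We work on this event. In this subsection, $m$ is the smallest integer $m\ge2$ with $2^mq^{m(m-1)/(2\beta)}\ge2K$. By minimality, $m\le C\ln T$ and $q^{m/\beta}\le C\Lambda(K)$. Put
$$\eta=LK^{-\beta},\quad \eta_t=\eta q^{-t},\quad K_t=\lceil Kq^{t/\beta}\rceil,\quad \gamma_t=4q^{2+(m-t)/\beta},\quad p_t=\frac{K_{t+1}}{4\gamma_t}.$$
For large $K$ and $0\le t<m$, these definitions give
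$$\gamma_t\ge\frac{2K_{t+1}}{K_t},\quad \gamma_tK_{t+1}\le CK_m,\quad \prod_{t<m}\gamma_t\ge K_m,\quad p_t\ge2,\quad q^{2m}\le\frac K4.\tag{7}$$
Let $Q=2(\ell+1)^2m$ and $N_*=C_1QK_m\ln T$, with $C_1$ large. Then $N_*\le CK\Lambda(K)\ln^2T$.

We use two consequences of Markov's inequality $\sup_I|\pi'|\le2\ell^2\sup_I|\pi|/|I|$ for a polynomial $\pi$ of degree at most $\ell$ on an interval $I$. If $I$ is cut into $Q$ equal pieces, then $|\pi|\ge(1-1/m)\sup_I|\pi|$ on one of them. Also, $|\pi|\ge\frac12\sup_I|\pi|$ on a fraction at least $1/(4(\ell+1)^2)$ of $I$.

LEMMA 4. *Let $B=\prod_jE_j$ be a $(K/8)$-box with $n|B|\ge N_*$. There are a set $S\subset\mathcal X_n\cap B$ with $\#S\le CN_*$, and a $K$-box $\prod_jG_j\subset B$ with $|G_j|\ge|E_j|/2$, with the following property. If $g\in\mathcal F$ and $\|g\|_S\le\eta/2$, then after shifting its components by constants that sum to zero, $|g_j|\le Cm\eta$ on $G_j$ for every $j$.*

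PROOF. Let $S$ consist of the points in $B$ among the first $\lceil N_*/|B|\rceil$. By Lemma 3, $\#S\le CN_*$, and
$$S\text{ meets every }r\text{-box }B'\subset B\text{ with }|B'|/|B|\ge C_0r\ln T/N_*.\tag{8}$$
For $0\le t\le m$, pack into $E_j$ as many disjoint open intervals of length $|E_j|/K_t$ as possible, and call them *$t$-cells*. Their number is between $7K_t/8$ and $K_t$. Cut each cell into $Q$ equal *pieces*.

*First step: pruning.* We construct families $\mathcal G_{t,j}$ of at least $3K_t/4$ $t$-cells, not depending on $g$. Let $\mathcal G_{m,j}$ contain all $m$-cells, and suppose the families at level $t+1$ are given.

Call a nonempty set $\mathcal P$ of pieces of $t$-cells in $E_j$ *blocked* if one can delete at most $\gamma_t\#\mathcal P$ cells from each $\mathcal G_{t+1,k}$, $k\ne j$, with the following result: no point of $S$ has its $j$th coordinate in a piece of $\mathcal P$ and all its other coordinates in the remaining cells of these families. A disjoint union of blocked sets is blocked.

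No blocked set has size in $(p_t,2p_t]$. For such a set, at least $K_{t+1}/4$ cells would remain in each other coordinate. Then $S$ would miss a $K_{t+1}$-box of relative volume at least
$$4^{-q}p_t/(QK_t)\ge4^{-d}/(Q\gamma_t),$$
contrary to (7) and (8).

Take a maximal disjoint family of blocked sets, each of size at most $p_t$. Adding its members one at a time shows that its union has size at most $p_t\le K_t/8$. Let $\mathcal G_{t,j}$ consist of the $t$-cells that contain no piece of this union. At the end, let $G_j$ be the union of $\mathcal G_{0,j}$.

*Second step: the finest level.* Fix $g$ with $\|g\|_S\le\eta/2$. Call a $t$-cell in $E_j$ *noisy* if it contains the $j$th coordinate of some $z\in S$ with $|g(z)|>\eta_t$. There are at most $q^{2t}/4\le K/16$ such cells for each $j$.

Approximate $g_j$ within $\eta_m$ by a polynomial on each $m$-cell, and call the result $\tilde g_j$. Let $E_j^\circ$ be the union of the $m$-cells that are not noisy. Put $\xi=1/(128(\ell+1)^2)$. Let $c_j^-\le c_j^+$ be the $\xi$- and $(1-\xi)$-quantiles of $\tilde g_j$ under the uniform distribution on $E_j^\circ$.

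The set $\prod_j\{u\in E_j^\circ:\tilde g_j(u)\ge c_j^+\}$ is an $(\ell+1)K_m$-box of relative volume at least $(\xi/2)^d$. By (8) it contains a point of $S$, at which $|g|\le\eta_m$. Hence $\sum_jc_j^+\le(d+1)\eta_m$. In the same way, $\sum_jc_j^-\ge-(d+1)\eta_m$.

Subtract $c_j^+-d^{-1}\sum_kc_k^+$ from $g_j$ and $\tilde g_j$. Now $|\tilde g_j|\le3(d+1)\eta_m$ on $E_j^\circ$, outside a set of measure $2\xi|E_j|$. By Markov's inequality, at most $8(\ell+1)^2\xi K_m=K_m/16$ cells of $E_j^\circ$ have $\sup|\tilde g_j|>6(d+1)\eta_m$. Including the noisy cells, at most $K_m/8$ of the $m$-cells have $\sup|g_j|>a_m:=(6d+7)\eta_m$.

*Third step: descent to level zero.* Define
$$a_t=\frac{qa_{t+1}+3\eta_t}{1-1/m},\qquad 0\le t<m.$$
Since $(1-1/m)^{-m}\le4$, we have $a_0\le4(6d+7+3m)\eta$. Call a cell of $\mathcal G_{t,j}$ *bad* if $\sup|g_j|>a_t$ on it. Let $b_t$ be the maximum over $j$ of the number of bad cells. We know that $b_m\le K_m/8$. Suppose $b_{t+1}\le K_{t+1}/8$.

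By polynomial approximation and Markov's inequality, each bad $t$-cell has a piece on which
$$|g_j|>(1-1/m)(a_t-\eta_t)-\eta_t\ge qa_{t+1}+\eta_t.$$
Select one such piece from every bad cell of $\mathcal G_{t,j}$ that is not noisy. A point of $S$ whose $j$th coordinate lies in a selected piece has $|g|\le\eta_t$. It therefore cannot have all its other coordinates in cells of $\mathcal G_{t+1,k}$ that are not bad.

If more than $b_{t+1}/\gamma_t$ pieces were selected, then $\lfloor b_{t+1}/\gamma_t\rfloor+1\le p_t$ of them would form a blocked set. This set would be disjoint from the maximal family of the first step, a contradiction. Consequently,
$$b_t\le b_{t+1}/\gamma_t+q^{2t}/4\le K_t/8,$$
and the induction continues. Iterating the first inequality, with (7) and $\gamma_t\ge4q^2$, gives
$$b_0\le\frac18+\frac14\sum_{t\ge0}4^{-t}<1.$$
No cell at level zero is bad. ∎

It remains to pass from boxes to superlevel sets. Order $[0,1]$ by decreasing value of $P_j$, breaking ties by position. Let $E_{j,k}$ be an initial segment of measure $2^{-k}$, with $E_{j,0}=[0,1]$. It meets each polynomial piece in at most $2\ell+1$ intervals, so it is a union of at most $K/8$ intervals.

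The *type* of $x$ is $(k_1,\dots,k_d)$, where $k_j$ is the largest $k\le\lceil\log_2n\rceil$ with $x^{(j)}\in E_{j,k}$. There are at most $C\ln^dT$ types. For each type occurring in $\mathcal Y$, we select at most $CN_*$ points of $\mathcal Y$, and $S$ will be the union of the selections.

Fix such a type. Write $E_j'=E_{j,k_j}$, $E_j=E_{j,k_j+1}$ and $B=\prod_jE_j$. If $n|B|<N_*$, then $\prod_jE_j'$ contains at most $CN_*$ catalogue points by Lemma 3. In that case, select all points of $\mathcal Y$ of this type.

Suppose instead that $n|B|\ge N_*$. Then no $k_j$ equals $\lceil\log_2n\rceil$. Every $x$ of this type thus has $x^{(j)}\notin E_j$, and so $P_j(x^{(j)})\le\mu_j:=\inf_{E_j}P_j$. It follows that $\mathcal X_n\cap B\subset\mathcal Y$, and that every $x\in\mathcal Y$ of this type satisfies
$$x^{(j)}\in F_j:=\Big\{u:P_j(u)+\sum_{k\ne j}\mu_k\ge\theta\Big\}.$$
We select three groups of points.

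1. Select the design that Lemma 4 gives for $B$, and let $G_j$ be the accompanying sets. Note that $\mathcal Z_j:=\mathcal X_n\cap(F_j\times\prod_{k\ne j}G_k)$ is contained in $\mathcal Y$.

2. Cut $[0,1]$ into $K$ equal intervals. For each $j$ and each interval $I$, consider the $j$th coordinates of $\mathcal Z_j$ in $I$. If there are at most $\ell$, call them all nodes and let $V_{j,I}$ be the set of them. Otherwise choose $\ell+1$ of them as nodes, maximizing the absolute Vandermonde determinant, and let $V_{j,I}$ be the subset of $I$ where all Lagrange basis polynomials have modulus at most one. By maximality, $V_j=\bigcup_IV_{j,I}$ contains every $j$th coordinate of $\mathcal Z_j$. It is a union of at most $CK$ intervals. Select one point of $\mathcal Z_j$ for each node.

3. The $CK$-box $(F_j\setminus V_j)\times\prod_{k\ne j}G_k$ contains no catalogue point, so its volume is at most $CK\ln T/n$. Replacing each $G_k$ by $E_k'$ multiplies the volume by at most $4^q$. The enlarged box contains at most $CK\ln T$ catalogue points. For each $j$, select those that lie in $\mathcal Y$.

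Now let $g\in\mathcal F$ with $\|g\|_S\le\eta/2$, and shift its components as in Lemma 4. At a point of the second group, $g$ and all components other than the $j$th are $O(m\eta)$. Hence $|g_j|\le Cm\eta$ at the nodes. On each $I$, the function $g_j$ is within $\eta$ of a polynomial of degree at most $\ell$, so Lagrange interpolation gives $|g_j|\le Cm\eta$ on $V_j$.

A point of $\mathcal Y$ of this type either belongs to the third group or has $x^{(j)}\in V_j$ for every $j$. Thus $|g|\le Cm\eta$ on all of $\mathcal Y$. If $\|g\|_S>\eta/2$, apply this conclusion to $\eta g/(2\|g\|_S)\in\mathcal F$. ∎

5.4. *Proofs of Theorems 2 and 4.* Replacing the action set by a subset that is $T^{-1/\min(\beta,1)}$-dense in the maximum norm costs at most $dL$ in regret. Every compact set has such a subset with at most $T^b$ points. If $n>T^b$, Lemma 3 shows that the first $\lfloor T^b\rfloor$ catalogue points form one. We may therefore assume $\#\mathcal X\le T^b$.

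Given the past, $\hat f_i(x)$ has bias at most $\epsilon_i/2$ and variance at most $\ln^4(T)/r_i$. Except with probability $1/T$ over the noise, $|\hat f_i-f|\le\epsilon_i$ on $D_i$ in every completed epoch. The exceptional event contributes at most $dL$ to the regret.

Write $f^*=\max_{\mathcal X}f$. Off that event, induction on $i$ gives
$$\{x\in\mathcal X:f^*-f(x)\le2\epsilon_i\}\subset D_i\subset\{x\in\mathcal X:f^*-f(x)\le10\epsilon_i\}.\tag{9}$$
Indeed, (9) is trivial for $i\le1$. In epoch $i$, every action with gap at most $\epsilon_i$ survives, and every survivor has gap at most $5\epsilon_i$.

Each pull in epoch $i$ thus costs at most $80\epsilon_i$. Suppose that, for some $J\ge1$,
$$\#S_i\le J\ln^CT\quad\text{whenever }\epsilon_i\ge\sqrt{J/T}.\tag{10}$$
These epochs cost $\sum_i80\epsilon_ir_i\#S_i=\tilde O(\sqrt{JT})$, and the remaining rounds cost at most $80\sqrt{JT}$. It suffices to verify (10) with the appropriate $J$. In both proofs, take $K=\lceil C_2(\ln T/\epsilon_i)^{1/\beta}\rceil$ with $C_2$ large.

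PROOF OF THEOREM 2. If $n\le N_T$, then (10) holds with $J=n$. Otherwise take $J=N_T$ and let $\epsilon_i\ge\sqrt{N_T/T}$. Then
$$K\le T^{\frac1{2\beta+1}}e^{-\kappa_d\sqrt{\ln T}/\beta}\ln^CT\le T,$$
and (1) gives $K\Lambda(K)\le N_T\ln^CT$.

Piecewise Taylor expansion of the components of $f$ yields a function $P$ as in Proposition 2 with $|P-f|\le\epsilon_i$. Let $\mathcal Y=\{x\in\mathcal X:P(x)\ge f^*-11\epsilon_i\}$. By (9),
$$D_i\subset\mathcal Y\subset D_{i-3}.$$
The set $S$ of Proposition 2 satisfies (2), by the choice of $K$. Since $S_i$ is a smallest such set, (10) follows. ∎

PROOF OF THEOREM 4. Take $J=T^{1/(2\beta+1)}$ and let $\epsilon_i\ge\sqrt{J/T}$, so that $K\le J\ln^CT$. Cut both axes into $K$ equal intervals. View each point of $D_i$ as an edge between the two intervals containing its coordinates.

Every graph on $v$ vertices has a subgraph with $O(v^{1+1/k})$ edges in which distances grow by a factor at most $2k+1$ (Althöfer et al. (1993)). With $k=\lceil\log_2(2K)\rceil$, we obtain $S\subset D_i$ with $\#S\le CK$ such that the endpoints of each $x\in D_i$ are joined by a path $z_1,\dots,z_r$ of edges in $S$, where $r\le C\ln T$.

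The graph is bipartite, so $r$ is odd. In $g(x)-\sum_{\tau=1}^r(-1)^{\tau-1}g(z_\tau)$, the component values cancel in pairs at the $r+1$ vertices, each with error at most $LK^{-\beta}$. Therefore
$$|g(x)|\le(r+1)LK^{-\beta}+\sqrt r\,\|g\|_S.$$
Thus $S$ satisfies (2), and (10) follows. ∎
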